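\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\EXPTIME}{\textnormal{EXPTIME}}
\newcommand{\NONE}{\texttt{0}}
\newcommand{\ONE}{\texttt{1}}
\newcommand{\MAYBE}{\texttt{?}}
\newcommand{\PLUS}{\texttt{+}}
\newcommand{\MANY}{\texttt{*}}
\newcommand{\mentors}{\textsl{mentors}}

\title{Static Analysis of Graph Database Transformations\\ by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boneva, Groz, Hidders, Murlak, and Staworko (PODS 2023) showed that type checking, equivalence, and target schema elicitation are \EXPTIME-complete for their graph transformations, whose rules use acyclic conjunctive two-way regular path queries (acyclic C2RPQs), under schemas with one label per node and basic participation constraints. We give a short, self-contained proof of this theorem and of the result behind it, the \EXPTIME-completeness of containment of unions of C2RPQs in unions of acyclic C2RPQs modulo such schemas. The proof uses only finite graphs and needs neither description logics nor cycle reversing. A system of linear inequalities tells which fragments of a counterexample can be completed to conform to the schema, and a saturation procedure searches for such a fragment. We also shorten the proof of the lower bound.
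\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a graph database is migrated to a new schema, one would like to know in advance that the result will be valid for every valid input. Such questions are delicate because databases are finite, and finiteness gives a schema consequences that it does not state.

\begin{example}
\label{ex:mentors}
Suppose that every employee mentors at least one employee and has at most one mentor. A transformation copies the employees, using a node constructor $f$, and links those who share a mentor:
\[
  \textsl{peer}(f(x),f(y)) \leftarrow (\mentors^-\cdot\mentors)(x,y)\,.
\]
Does every employee get exactly one peer? In an infinite binary tree the answer is no. In a finite graph with $n$ employees and $e$ \mentors\ edges, the two constraints give $n\le e\le n$. Hence everybody has exactly one mentor and exactly one mentee, and the answer is yes. \qed
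\end{example}

Boneva et al.~\cite{BGHMS23} studied three problems for transformations of this kind. \emph{Type checking} asks if all outputs conform to a target schema, \emph{equivalence} asks if two transformations always give the same output, and \emph{schema elicitation} asks for the tightest target schema. In their setting, which we adopt unchanged, rule bodies are acyclic C2RPQs, each node label has its own injective node constructor, and distinct constructors have disjoint ranges. Schemas allow one label per node and the constraints \emph{none}, \emph{one}, \emph{at most one}, \emph{at least one}, and \emph{any number}. They proved that all three problems are \EXPTIME-complete, by way of query containment modulo schema.

Their algorithm for containment translates the schema and the negated right-hand query into a Horn description logic. It passes from finite to unrestricted models using the cycle reversing theorem of Ib\'a\~nez-Garc\'ia et al.~\cite{ILS14}. This can make the theory exponentially larger, so an invariant of the reversing process is needed to control the complexity. A dedicated satisfiability algorithm, based on annotated skeleta and type elimination, then searches for a possibly infinite model.

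In the present paper we prove the same results by counting, as in Example~\ref{ex:mentors}. The argument has three parts.
\begin{enumerate}
\item We express failure of the right-hand query as the existence of a homomorphism into one of a list of graphs of exponential size, called templates (Lemma~\ref{lem:templates}).
\item We count the preimages of the nodes and edges of a template. The resulting linear inequalities yield a local description of the graphs that extend to finite graphs conforming to the schema (Lemma~\ref{lem:completion}). This is the key step. The description contains \emph{no at-least constraints}, so a counterexample need only contain the paths that match the left-hand query.
\item These paths can be arranged into a finite forest with few extra edges (Lemma~\ref{lem:folding}), which we find by saturation (Theorem~\ref{thm:satisfiability}).
\end{enumerate}
We also give a short hardness proof. Beyond textbook facts on automata and graphs, we use two external results: feasibility of a system of linear inequalities over the rationals is decidable in polynomial time~\cite{Khachiyan79}, and alternating polynomial space equals \EXPTIME~\cite{CKS81}.

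The paper is organized as follows. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:transformations} states the main theorem and derives its upper bounds from containment. Section~\ref{sec:containment} reduces containment to a satisfiability problem, which Section~\ref{sec:satisfiability} solves. Section~\ref{sec:discussion} concludes. The lower bounds are proved in Appendix~\ref{sec:hardness}.

\section{Related Work}
\label{sec:related}

\textbf{Static analysis of graph transformations} in this setting is due to Boneva et al.~\cite{BGHMS23}. Theorems~\ref{thm:main} and~\ref{thm:containment} are their Theorems~4.2 and~5.1, and we know of no other proof of them. The containment tests of Section~\ref{sec:transformations} are also theirs, as is the idea of proving hardness with a query that traverses a computation tree. We reprove everything that we take from their paper.

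\textbf{Containment under constraints} was studied for C2RPQs over unrestricted models by Calvanese, Ortiz, and \v{S}imkus~\cite{COS11}, who also showed that functionality constraints make containment of path queries \EXPTIME-hard. Guti\'errez-Basulto et al.~\cite{GGIM24} consider finite graphs, description logic schemas, and cyclic queries on both sides, under other restrictions. Lemma~\ref{lem:templates} is the rolling-up technique~\cite{HT00}, also used in~\cite{BGHMS23}, phrased with homomorphisms in the manner of Feder and Vardi~\cite{FV98}.

\textbf{Finite model reasoning} has two established methods. Cycle reversing originates with Cosmadakis, Kanellakis, and Vardi~\cite{CKV90} and was extended to query answering in~\cite{ILS14,AB20}. Linear inequalities were applied to cardinality constraints by Lenzerini and Nobili~\cite{LN87} and by Calvanese and Lenzerini~\cite{CL94}, and to expressive description logics by Lutz, Sattler, and Tendera~\cite{LST05}. Our inequalities, and the elimination of variables forced to be zero, come from this second line of work. What we add is their use to characterize \emph{all subgraphs} of finite models, which separates the schema from the recursive, possibly cyclic, left-hand query.

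\textbf{Almost tree-shaped witnesses} are used in~\cite{COS11,BGHMS23}. Lemma~\ref{lem:folding} is the finite part of the proof of Theorem~6.3 in~\cite{BGHMS23}, and its merging step is the folding of Stallings~\cite{Stallings83}. Our saturation is the usual dynamic programming over graphs of small treewidth~\cite{Courcelle90}, with explicit summaries.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Graphs}
All graphs are finite. Nodes carry sets of node labels $A,B,\dots$, and edges are triples $(u,r,v)$ with an edge label $r$. For such an edge, $v$ is an \emph{$r$-successor} of $u$ and $u$ is an \emph{$r^-$-successor} of $v$. For a set $\Sigma$ of edge labels, $R$ ranges over $\Sigma^\pm=\Sigma\cup\{r^-\mid r\in\Sigma\}$. Homomorphisms preserve node labels and labelled edges. Subgraphs need not be induced. When we speak of forests and connected components we ignore directions, and loops and parallel edges count as cycles.

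\paragraph{Schemas}
A \emph{multiplicity} is one of the sets
\[
  \NONE=\{0\}\,,\quad \ONE=\{1\}\,,\quad \MAYBE=\{0,1\}\,,\quad
  \PLUS=\{1,2,\dots\}\,,\quad \MANY=\{0,1,2,\dots\}\,.
\]
A \emph{schema} $S$ consists of finite sets $\Gamma_S$ of node labels and $\Sigma_S$ of edge labels, and a multiplicity $\delta_S(A,R,B)$ for all $A,B\in\Gamma_S$ and $R\in\Sigma_S^\pm$. A graph is \emph{over} $S$ if each node has exactly one label and all labels come from $\Gamma_S$ and $\Sigma_S$. It \emph{conforms} to $S$ if, moreover, for all $A,R,B$ and every node labelled $A$, the number of its $R$-successors labelled $B$ belongs to $\delta_S(A,R,B)$. We write $L(S)$ for the set of conforming graphs. Schemas $S$ and $S'$ are \emph{equivalent} if $L(S)=L(S')$.

\paragraph{Queries}
A \emph{C2RPQ} $q(\bar x)$ is a conjunction of atoms $\varphi(z,z')$ in which the variables outside $\bar x$ are existentially quantified. Here $\varphi$ is a regular expression built from $\varnothing$, $\epsilon$, node labels, edge labels, and inverse edge labels.

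For each atom we fix an equivalent nondeterministic automaton of linear size, with $\epsilon$-transitions, one initial state, and one final state. Different atoms have disjoint sets of states. On a graph, an automaton may take an $\epsilon$-transition in place, take an $A$-transition in place at a node labelled $A$, or take an $R$-transition while moving to an $R$-successor. We write $(u,s)\leadsto(v,t)$ if zero or more such steps lead from node $u$ and state $s$ to node $v$ and state $t$. A \emph{match} of $q$ is a map $\mu$ from variables to nodes such that $(\mu(z),s)\leadsto(\mu(z'),t)$ for each atom $\varphi(z,z')$ with initial state $s$ and final state $t$. Then $\mu(\bar x)$ is an \emph{answer}, and $[q]^G$ is the set of answers in $G$. Homomorphisms map matches to matches.

The atoms $\varnothing(z,z)$, $\epsilon(z,z)$, and $A(z,z)$ are \emph{trivial}. A C2RPQ is \emph{acyclic} if its nontrivial atoms, seen as edges between variables, form a forest. A \emph{UC2RPQ} is a finite union of C2RPQs with the same free variables, and it is acyclic if all of them are. We write $\emptyset$ for the empty union. Finally, $P$ is \emph{contained in $Q$ modulo $S$}, written $P\subseteq_S Q$, if $[P]^G\subseteq[Q]^G$ for all $G\in L(S)$.

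\section{Graph Transformations}
\label{sec:transformations}

Each node label $A$ has one \emph{node constructor} $f_A$, an injective function from tuples of nodes of some fixed length to nodes. Distinct constructors have disjoint ranges. A \emph{transformation} $T$ is a finite set of rules of the forms
\[
  A(f_A(\bar x))\leftarrow q(\bar x)
  \qquad\text{and}\qquad
  r(f_A(\bar x),f_B(\bar y))\leftarrow q(\bar x,\bar y)\,,
\]
where $q$ is an acyclic C2RPQ. We may assume that no variable is repeated in a head: replace a repetition of $z$ by a fresh $z'$ and add $\epsilon(z,z')$ to the body. The output $T(G)$ consists of the labelled nodes and the edges obtained by instantiating each head with each answer to its body in $G$. An endpoint of an edge may remain unlabelled. Given a source schema $S$, we consider three problems.
\begin{description}
\item[Type checking] Given $T$ and $S'$, decide if $T(G)\in L(S')$ for all $G\in L(S)$.
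\item[Equivalence] Given $T_1$ and $T_2$, decide if $T_1(G)=T_2(G)$ for all $G\in L(S)$.
\item[Schema elicitation] Given $T$, compute a schema $S'$ such that $L(S')$ is least among the schema languages containing $T(G)$ for all $G\in L(S)$, or report that no schema language contains all these graphs.
\end{description}
As in~\cite{BGHMS23}, calling elicitation \EXPTIME-complete means that it can be performed in exponential time, and that deciding if its result is equivalent to a given schema is \EXPTIME-complete.

\begin{theorem}
\label{thm:main}
For the transformations and schemas defined above, type checking, equivalence, and schema elicitation are \EXPTIME-complete.
\end{theorem}

\begin{proof}
The lower bounds are Lemma~\ref{lem:hardness}. For the upper bounds we make polynomially many containment tests of polynomial size, each with an acyclic right-hand side. By Theorem~\ref{thm:containment}, these take exponential time.

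Let $A,B$ range over the labels whose constructors occur in the input, and $r$ over the edge labels in rule heads. Let $Q_A(\bar x)$ be the union of the bodies of the rules with head $A(f_A(\bar x))$. Let $Q_{A,r,B}(\bar x,\bar y)$ be the union of the bodies of the rules with head $r(f_A(\bar x),f_B(\bar y))$, and put $Q_{A,r^-,B}(\bar x,\bar y)=Q_{B,r,A}(\bar y,\bar x)$. By the assumptions on constructors, the following holds in $T(G)$. The node $f_A(\bar a)$ has label $A$ iff $\bar a\in[Q_A]^G$, and it has no other label. It has $f_B(\bar b)$ as an $R$-successor iff $(\bar a,\bar b)\in[Q_{A,R,B}]^G$.

\emph{Equivalence.} It follows that two transformations are equivalent iff their corresponding queries $Q_A$ and $Q_{A,r,B}$ are contained in each other modulo $S$.

\emph{Elicitation and type checking.} Call $T(G)$ an \emph{output} if $G\in L(S)$. All nodes of all outputs are labelled iff $\exists\bar y.\,Q_{A,R,B}\subseteq_S Q_A$ for all $A,R,B$. If this fails, no schema contains all outputs, and we are done. Suppose that it holds. We define a schema $S^\circ$ whose labels are those occurring in outputs, that is, the $A$ with $Q_A\not\subseteq_S\emptyset$ and the $r$ with $Q_{A,r,B}\not\subseteq_S\emptyset$ for some $A,B$. For $A,R,B$ over these labels, let $D$ be the nonempty set of numbers of $R$-successors labelled $B$ that nodes labelled $A$ have in outputs. Then
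\begin{align*}
  0\notin D &\quad\text{iff}\quad Q_A\subseteq_S\exists\bar y.\,Q_{A,R,B}\,,\\
  D\subseteq\{0\} &\quad\text{iff}\quad Q_{A,R,B}\subseteq_S\emptyset\,,\\
  D\subseteq\{0,1\} &\quad\text{iff}\quad
  \exists\bar x.\,Q_{A,R,B}(\bar x,\bar y)\land Q_{A,R,B}(\bar x,\bar z)
  \subseteq_S\textstyle\bigwedge_i\epsilon(y_i,z_i)\,.
\end{align*}
The last left-hand side is a union of quadratically many, possibly cyclic, C2RPQs. The three tests determine the least multiplicity containing $D$, which we take as $\delta_{S^\circ}(A,R,B)$. All outputs conform to $S^\circ$. Reading $\delta_{S^\circ}$ as $\NONE$ outside its domain, we claim that for every schema $S'$ the following are equivalent:
\begin{enumerate}
\item[(i)] all outputs conform to $S'$;
\item[(ii)] $\Gamma_{S^\circ}\subseteq\Gamma_{S'}$, $\Sigma_{S^\circ}\subseteq\Sigma_{S'}$, and $\delta_{S^\circ}(A,R,B)\subseteq\delta_{S'}(A,R,B)$ for all $A\in\Gamma_{S^\circ}$, $R\in\Sigma_{S'}^\pm$, $B\in\Gamma_{S'}$;
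\item[(iii)] $L(S^\circ)\subseteq L(S')$.
\end{enumerate}
Indeed, (i) implies (ii) because the labels and multiplicities of $S^\circ$ are the least possible, (ii) implies (iii) by the definition of conformance, and (iii) implies (i) because the outputs conform to $S^\circ$. Thus $S^\circ$ solves elicitation, and (ii) solves type checking.

To decide if $S^\circ$ is equivalent to $S'$, we also need to test $L(S')\subseteq L(S^\circ)$. This is type checking, with source $S'$ and target $S^\circ$, of the copying transformation that has the rules $A(f_A(x))\leftarrow A(x,x)$ and $r(f_A(x),f_B(y))\leftarrow(A\cdot r\cdot B)(x,y)$ for all labels of $S'$.
\end{proof}

\section{Query Containment modulo Schema}
\label{sec:containment}

This section and the next establish the upper bound in the following theorem. The lower bound is Lemma~\ref{lem:containment-hardness}.

\begin{theorem}
\label{thm:containment}
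Given a schema $S$, a UC2RPQ $P$, and an acyclic UC2RPQ $Q$, deciding $P\subseteq_S Q$ is \EXPTIME-complete.
\end{theorem}

Let $x_1,\dots,x_k$ be the free variables of $P$ and $Q$. A \emph{template} is a graph $H$ over $S$ together with sets $X_1,\dots,X_k$ of its nodes. We call the nodes of $H$ \emph{colours}. An \emph{$H$-coloured graph} is a graph over $S$ with a homomorphism $h$ to $H$, and a tuple $\bar a$ of its nodes is \emph{marked} if $h(a_i)\in X_i$ for all $i$. We first replace $Q$ by templates.

\begin{lemma}
\label{lem:templates}
Given $S$ and an acyclic UC2RPQ $Q$, one can compute in exponential time a list of templates such that, for every graph $G$ over $S$ and every $k$-tuple $\bar a$ of its nodes, $\bar a\notin[Q]^G$ iff for some $H$ in the list, $G$ has an $H$-colouring in which $\bar a$ is marked.
\end{lemma}

\begin{proof}
Replace each trivial atom $\varphi(z,z)$ by $\varphi(z',z)$, with a fresh quantified variable $z'$. Each disjunct of $Q$ is now a forest, and it fails on $\bar a$ iff one of its trees does. For each of the exponentially many ways to select one tree from every disjunct, we build a template expressing that all selected trees fail.

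Treat the selected trees as disjoint and root them. Direct each atom from child to parent, reversing its expression and inverting its edge labels if necessary. Let $K$ be the set of states of their automata. A set $F\subseteq K\uplus\{1,\dots,k\}$ \emph{enables} a variable $z$ if it contains the final state of every atom entering $z$ and, in case $z$ is the free variable $x_i$, also the number $i$. The colours are the pairs $(A,F)$, labelled $A\in\Gamma_S$, such that
\begin{enumerate}
\item[(a)] $F$ is closed under $\epsilon$-transitions and $A$-transitions;
\item[(b)] if $F$ enables $z$, then $z$ is not a root and $F$ contains the initial state of the atom leaving $z$.
\end{enumerate}
There is an $r$-edge from $(A,F)$ to $(A',F')$ if all $r$-transitions from $F$ lead into $F'$ and all $r^-$-transitions from $F'$ lead into $F$. The set $X_i$ consists of the colours $(A,F)$ with $i\in F$.

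Say that $z$ \emph{matches at} a node $u$ if the subtree rooted at $z$ has a match sending $z$ to $u$ and each of its free variables $x_i$ to $a_i$. All selected trees fail on $\bar a$ iff no root matches anywhere.

Suppose that $G$ has a colouring in which $\bar a$ is marked, and let $F_u$ be the second component of the colour of $u$. We show, from the leaves up, that if $z$ matches at $u$ then $F_u$ enables $z$. For an atom $\varphi(z',z)$ entering $z$, there is an accepting run to $u$ from a node $u'$ at which $z'$ matches. By induction and (b), its initial state is in $F_{u'}$. By (a) and the definition of edges, its final state is in $F_u$. If $z=x_i$, then $u=a_i$, so $i\in F_u$. Thus $F_u$ enables $z$. By (b), no root matches anywhere.

Conversely, suppose that no root matches anywhere. Let $F_u$ contain the numbers $i$ with $a_i=u$, and the states $t$ such that $(u',s)\leadsto(u,t)$, where $s$ is the initial state of an atom $\varphi(z',z)$ and $z'$ matches at $u'$. Subtrees of distinct children share no variables, so $F_u$ enables $z$ iff $z$ matches at $u$. This gives (b). Condition (a) and the condition on edges hold by the definition of $\leadsto$. Hence pairing the label of each node $u$ with $F_u$ is a colouring, and $\bar a$ is marked.
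\end{proof}

We must now decide if $P$ has a marked answer in some $H$-coloured graph that conforms to $S$. We shall replace conformance by a condition that is inherited by subgraphs. A \emph{slot} is a triple $\sigma=(c,R,B)$ with a colour $c$, $R\in\Sigma_S^\pm$, and $B\in\Gamma_S$. We write $\delta(\sigma)$ for $\delta_S(A,R,B)$, where $A$ is the label of $c$. The \emph{$\sigma$-degree} of a node of colour $c$ is the number of its $R$-successors labelled $B$. If some slots of a template have been declared \emph{single}, we call a coloured graph \emph{admissible} when all its $\sigma$-degrees are at most $1$ for every single slot $\sigma$.

\begin{lemma}
\label{lem:completion}
Given $S$ and a template $H$, one can compute in polynomial time a subgraph $H^*$ of $H$, with the sets $X_i$ restricted to it, and a set of single slots of $H^*$ such that
\begin{enumerate}
\item every $H$-coloured graph that conforms to $S$ is an admissible $H^*$-coloured graph;
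\item every admissible $H^*$-coloured graph is a subgraph, with the same colours, of an $H^*$-coloured graph that conforms to $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a nonnegative rational variable $n_c$ for each colour $c$ and $n_e$ for each edge $e$ of $H$. For a slot $\sigma=(c,R,B)$, let $n_\sigma$ be the sum of $n_e$ over the edges $e$ that witness an $R$-successor of $c$ labelled $B$. The \emph{system of $H$} requires, for each such slot,
\[
  n_\sigma\ge n_c\ \text{ if }\delta(\sigma)\in\{\ONE,\PLUS\}\,,\qquad
  n_\sigma\le n_c\ \text{ if }\delta(\sigma)\in\{\ONE,\MAYBE\}\,,\qquad
  n_\sigma=0\ \text{ if }\delta(\sigma)=\NONE\,.
\]
Solutions are closed under sums and positive multiples. In particular, a linear form is positive on some solution iff the system remains feasible when the form is required to be at least $1$. This can be tested in polynomial time.

While some variable is zero in all solutions, delete its edge, or its colour together with the incident edges, and pass to the system of the smaller graph. Let $H^*$ be the final graph. Declare a slot $\sigma=(c,R,B)$ of $H^*$ single if $\delta(\sigma)\in\{\ONE,\MAYBE\}$, or if $\delta(\sigma)=\PLUS$ and $n_\sigma=n_c$ in all solutions of the system of $H^*$.

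(1) Let $G\in L(S)$ be $H$-coloured. Let $n_c$ and $n_e$ count the preimages of $c$ and $e$ in $G$. Then $n_\sigma$ is the sum of the $\sigma$-degrees of the $n_c$ nodes of colour $c$, so the counts form a solution. By induction, nothing in the image of $G$ is ever deleted, and the counts solve the system of $H^*$. If $\sigma$ is single and $\delta(\sigma)=\PLUS$, then $n_c$ positive degrees sum to $n_c$, so they all equal $1$. For the other single slots the bound on degrees is part of $S$.

(2) Let $W$ be admissible, with $N$ nodes and edges in total. Each variable of the system of $H^*$ is positive in some solution, and so is each difference $n_\sigma-n_c$ for a non-single slot $\sigma$ with $\delta(\sigma)=\PLUS$. Adding these solutions and scaling, we get an integer solution in which all these quantities exceed $N$.

Add isolated nodes to $W$ until there are exactly $n_c$ nodes of each colour $c$. Then add edges, leaving both ends loose for now, until each edge $e$ of $H^*$ has exactly $n_e$ preimages. An edge over $(c,r,d)$, where $c$ has label $A$ and $d$ has label $B$, has its source end in the slot $(c,r,B)$ and its target end in the slot $(d,r^-,A)$. Thus a slot $\sigma=(c,R,B)$ has $n_\sigma$ ends, of which at most $N$ come from $W$ and the others are loose. Attach the loose ends of $\sigma$ one by one to nodes of colour $c$, choosing a node that has no end of $\sigma$ yet whenever there is one. Each node of colour $c$ then has a number of ends of $\sigma$ that belongs to $\delta(\sigma)$:
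\begin{itemize}
\item If $\sigma$ is single, then $n_\sigma\le n_c$ and no node had two ends in $W$, so no node gets two. If also $\delta(\sigma)\in\{\ONE,\PLUS\}$, then $n_\sigma=n_c$, so every node has exactly one.
\item If $\sigma$ is not single and $\delta(\sigma)=\PLUS$, there are at least $n_\sigma-N>n_c$ loose ends, so every node gets one.
\item If $\delta(\sigma)=\NONE$ there are no ends, and if $\delta(\sigma)=\MANY$ there is nothing to check.
\end{itemize}
Finally, identify edges that have the same source, label, and target. This can only lower a positive degree to another positive degree, and every multiplicity is closed under such a change. The result is $H^*$-coloured, contains $W$, and conforms to $S$.
\end{proof}

\begin{example}
Take the schema of Example~\ref{ex:mentors} and a template with colours $c$ and $d$, a loop at each, and an edge from $c$ to $d$. Its system is
\[
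  n_{cc}\le n_c\le n_{cc}+n_{cd}\,,\qquad n_{dd}+n_{cd}\le n_d\le n_{dd}\,.
\]
It forces $n_{cd}=0$, so that edge is deleted. Then $n_{cc}=n_c$ and $n_{dd}=n_d$, so the slots for mentees become single, although the schema does not bound them. \qed
\end{example}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:containment}]
By Lemma~\ref{lem:templates}, $P\not\subseteq_S Q$ iff, for some template $H$ in the list, some disjunct $p$ of $P$ has a marked answer in an $H$-coloured graph conforming to $S$. Answers persist in supergraphs, so by Lemma~\ref{lem:completion} this holds iff $p$ has a marked answer in an admissible $H^*$-coloured graph. There are exponentially many pairs $(H,p)$, and each $H^*$ is computed in exponential time. As $\log|H^*|$ is polynomial in the input size, Theorem~\ref{thm:satisfiability} below tests each pair in exponential time.
\end{proof}

\section{Satisfiability in Admissible Graphs}
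\label{sec:satisfiability}

It remains to search for an admissible graph. Only upper bounds on degrees are left, so no node ever needs a neighbour that the query does not visit.

\begin{theorem}
\label{thm:satisfiability}
Given a C2RPQ $p$ and a template $H$ over $S$ with a set of single slots, one can decide in time $2^{\mathrm{poly}(|p|,|S|,\log|H|)}$ if $p$ has a marked answer in some admissible $H$-coloured graph.
\end{theorem}

Let $m$ be the number of atoms of $p$. For a graph $W$, let $\beta(W)$ be the least number of edges whose deletion leaves a forest. It equals the number of edges, minus the number of nodes, plus the number of connected components.

\begin{lemma}
\label{lem:folding}
If $p$ has a marked answer in an admissible graph, then it has one in an admissible graph $W$ with $\beta(W)\le m$.
\end{lemma}

\begin{proof}
Let $\mu$ be a match of $p$ giving a marked answer in an admissible graph $G$. Consider graphs $W$ over $S$ with $\beta(W)\le m$, equipped with a homomorphism $g\colon W\to G$ and a match $\nu$ of $p$ such that $g\circ\nu=\mu$.

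Such a graph exists. Start with the nodes in the image of $\mu$ and no edges. For each atom, fix an accepting run in $G$. If the run traverses at least one edge, join its endpoints by a path with fresh inner nodes that copies the traversed edges and the labels of the visited nodes. Let $g$ send each node to its original. Deleting one edge from each added path leaves a forest.

Now choose such a $W$ with the fewest nodes. Suppose that some node has distinct $R$-successors $v,v'$ with $g(v)=g(v')$. Merging $v$ with $v'$ removes one node and at least one edge, and keeps the number of components, so $\beta$ does not grow. Both $g$ and $\nu$ carry over to the merged graph, contradicting minimality. Hence $g$ is injective on the $R$-successors of each node, for each $R$. Give every node $u$ the colour of $g(u)$. The degrees of $u$ are at most those of $g(u)$, so $W$ is admissible, and $\nu$ gives a marked answer.
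\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:satisfiability}]
A \emph{piece} is an admissible graph with a list $u_1,\dots,u_\ell$ of distinct nodes, called \emph{ports}, where $\ell\le 4m+2$. Its \emph{summary} records
\begin{itemize}
\item the list of colours of the ports;
\item the triples $(i,R,B)$ such that $u_i$ has an $R$-successor labelled $B$;
\item the tuples $(i,s,j,t)$ such that $(u_i,s)\leadsto(u_j,t)$, for states $s,t$ of the automata of $p$.
\end{itemize}
A summary takes $\mathrm{poly}(|p|,|S|,\log|H|)$ bits. We build pieces from the empty graph and from edgeless one-port pieces with a single node, using three operations:
\begin{enumerate}
\item Take the disjoint union of two pieces and concatenate their lists, if the bound on $\ell$ allows.
\item Remove a port from the list, leaving the node in the graph.
\item Add an edge $(u_i,r,u_j)$, possibly with $i=j$. We require that $H$ has an $r$-edge from the colour of $u_i$ to that of $u_j$, and that neither end falls in a single slot in which its port already has positive degree.
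\end{enumerate}
All three preserve admissibility. The summaries of the arguments determine whether an operation applies and what the summary of its result is. This needs an argument only for the relation $\leadsto$ after adding an edge. Any run between ports splits into runs between ports in the old graph and steps across the new edge. So the new relation on pairs of a port and a state is the transitive closure of the old one together with these steps.

We can therefore compute the summaries of all buildable pieces, within the stated time, by closing the initial summaries under the three operations. We accept if some computed summary exhibits a match of $p$ that sends all variables to ports and gives a marked answer. This is checked by trying all of the at most $(4m+2)^{2m}$ maps from variables to ports. If we accept, the required graph clearly exists.

Conversely, suppose that it exists, and take $W$ from Lemma~\ref{lem:folding} together with its match. Delete at most $m$ edges to get a forest, and root its trees. Let $U$ consist of the images of the variables and the endpoints of the deleted edges, so $|U|\le4m$. For each node $v$, from the leaves up, we build the subtree at $v$ as a piece whose ports are $v$ and the nodes of $U$ in that subtree. Start with $v$ alone. For each child $w$, take the union with the piece for $w$, add the edge joining $v$ and $w$, and remove $w$ from the ports unless $w\in U$. Then remove the roots outside $U$ from the ports, take the union of all trees, and add the deleted edges. We never use more than $|U|+2$ ports. Every edge addition is allowed, because the edge is new and the result is a subgraph of the admissible graph $W$. Thus $W$ with ports $U$ is buildable, and we accept.
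\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Summary}
We have reproved that type checking, equivalence, and schema elicitation are \EXPTIME-complete in the setting of~\cite{BGHMS23}. The interaction between finiteness and participation constraints is confined to Lemma~\ref{lem:completion}, whose proof does not mention queries. After that lemma, the witness we search for is a finite graph assembled by three elementary operations.

\paragraph{Extending queries}
Acyclicity is used only in Lemma~\ref{lem:templates}, and the remaining steps work for arbitrary templates. The upper bound therefore applies to any class of right-hand queries for which templates as in that lemma can be computed in exponential time. Our proof says nothing about cyclic right-hand queries in general.

\paragraph{Extending schemas}
Lemma~\ref{lem:completion} relies on each end of an edge belonging to exactly one slot, and on multiplicities being closed under lowering positive numbers. Schemas with several labels per node, or with constraints such as \emph{at least two}, would need a further argument.

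\appendix

\section{Proof of Hardness}
\label{sec:hardness}

We store a computation on the edges of a tree, one instruction per edge, so that configurations need no encoding. One query traverses the tree and the other detects errors along its branches.

\begin{lemma}
\label{lem:containment-hardness}
Containment modulo schema is \EXPTIME-hard, even for single-atom queries without free variables and schemas with one node label.
\end{lemma}

\begin{proof}
Fix an alternating Turing machine with polynomially bounded space that accepts an \EXPTIME-hard language. We may assume that it has an accepting state and that universal configurations have exactly two successors. Given an input, we construct in polynomial time $S$, $p$, and $q$ such that the machine accepts iff $p\not\subseteq_S q$. This suffices, as \EXPTIME\ is closed under complement.

\paragraph{Instructions}
View a configuration as an assignment of values to registers. Register $0$ holds the state and the head position, and register $i\ge1$ holds the content of cell $i$. An \emph{instruction} has a \emph{test}, which prescribes the values of some registers. It is either \emph{halting}, or \emph{branching} with two \emph{updates}, each of which writes fixed values to some registers. For each state, position $i$, and symbol, we take the following instructions, all testing for these data in registers $0$ and $i$:
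\begin{itemize}
\item for an accepting state, a halting instruction;
\item for a universal state, an instruction whose updates perform the two transitions;
\item for an existential state, one instruction per transition, with both updates performing it.
\end{itemize}
We omit instructions that would leave the space bound. There are polynomially many registers, values, and instructions. Define \emph{winning} configurations inductively: a configuration wins if it passes the test of a halting instruction, or passes the test of a branching instruction whose two updates both yield winning configurations. The machine accepts iff the initial configuration wins.

\paragraph{The schema}
There is one node label $A$. The edge labels are as follows.
\begin{itemize}
\item The label $b$ tests nothing and writes the initial configuration to all registers.
\item Each halting instruction $\ell$ is a label, which has the test of $\ell$ and writes nothing.
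\item Each branching instruction $t$ gives labels $t_1$ and $t_2$, where $t_j$ has the test and the $j$-th update of $t$.
\end{itemize}
For every edge label $e$, put $\delta_S(A,e,A)=\MANY$ and $\delta_S(A,e^-,A)=\MAYBE$. A directed path starting with $b$ can be executed, label by label, each test preceding its update. Call the path \emph{correct} if all tests pass.

\paragraph{The queries}
Let $\mathit{Write}_{i,a}$ be the sum of the labels that write $a$ to register $i$. Let $\mathit{Keep}_i$ be the sum of those that do not write to register $i$, and $\mathit{Fail}_{i,a}$ the sum of those whose test prescribes a value other than $a$ for it. Put
\begin{align*}
  \mathit{Error}&=\textstyle\sum_{i,a}\mathit{Write}_{i,a}\cdot\mathit{Keep}_i^*\cdot\mathit{Fail}_{i,a}\,,&
  \chi&=\mathit{Error}+\textstyle\sum_{e\ne e'}e\cdot(e')^-\,,\\
  \psi&=\textstyle\big(\sum_t t_1\big)^*\cdot\big(\sum_\ell \ell\cdot\ell^-\big)\cdot\big(\sum_t t_2^-\big)^*\,,&
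  \varphi&=\textstyle b\cdot\psi\cdot\big((\sum_t t_1^-\cdot t_2)\cdot\psi\big)^*\cdot b^-\,.
\end{align*}
The queries are $p=\exists y,z.\,\varphi(y,z)$ and $q=\exists y,z.\,\chi(y,z)$. A register always holds the value last written to it, so a directed path starting with $b$ is correct iff none of its subpaths matches $\mathit{Error}$.

\paragraph{Correctness}
Suppose that the initial configuration wins. Turn a derivation of this fact into a directed tree. A node that uses a branching instruction $t$ has edges $t_1$ and $t_2$ to its children, and a node that uses a halting instruction $\ell$ has an $\ell$-edge to a new leaf. Add a new root with a $b$-edge to the old one. The tree conforms to $S$, no node has two incoming edges, and all paths from the root are correct, so $q$ fails. The depth-first traversal of the tree matches $\varphi$, so $p$ holds.

Conversely, suppose that $G\in L(S)$ satisfies $p$ but not $q$. By $S$ and the second summand of $\chi$, every node has at most one incoming edge. Follow a walk matching $\varphi$, pushing an edge on a stack at each forward step and popping at each backward step. While the stack is nonempty, it is a directed path from the first $b$-edge to the current node: a backward step can only retrace the top edge, which is the sole edge entering that node. Since $b$ occurs only in the first step and $b^-$ only in the last, the stack empties exactly at the last step. Since $q$ fails, every nonempty stack is a correct path.

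Consider a push of an edge labelled $b$, $t_1$, or $t_2$, and let $\gamma$ be the configuration obtained by executing the stack after this push. We show that $\gamma$ wins, by induction on the number of steps until the edge is popped. By the shape of $\varphi$, the next step pushes an edge labelled $\ell$ or $t'_1$, for some instruction $\ell$ or $t'$. By correctness, $\gamma$ passes its test. In the first case $\gamma$ wins. In the second case, the step that pops this $t'_1$-edge is immediately followed by a push of a $t'_2$-edge, again by the shape of $\varphi$. Both edges lie directly on top of the edge under consideration and are popped before it. By induction, both updates of $t'$ turn $\gamma$ into winning configurations, so $\gamma$ wins. Applied to the first push, this shows that the initial configuration wins.
\end{proof}

\begin{lemma}
\label{lem:hardness}
Type checking, equivalence, and deciding if the elicited schema is equivalent to a given schema are \EXPTIME-hard.
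\end{lemma}

\begin{proof}
Take $S$, $p$, and $q$ from the previous proof and a unary constructor $f_A$. Let $T_1$ have the rules
\[
  A(f_A(x))\leftarrow A(x,x)\land q\,,\qquad
  r(f_A(x),f_A(x))\leftarrow A(x,x)\land q\,,
\]
and let $T_2$ have these rules and also $A(f_A(x))\leftarrow A(x,x)\land p$. All bodies are acyclic. Let $S'$ have only the labels $A$ and $r$, with $\delta_{S'}(A,r,A)=\delta_{S'}(A,r^-,A)=\ONE$.

Let $G\in L(S)$. If $G$ satisfies $q$, then $T_1(G)=T_2(G)$ is a nonempty set of nodes labelled $A$, each with an $r$-loop. If $G$ satisfies neither query, both outputs are empty. If $G$ satisfies $p$ but not $q$, then $T_1(G)$ is empty, while $T_2(G)$ is nonempty and has no edges, so it violates $S'$. Hence $p\subseteq_S q$ iff $T_1$ and $T_2$ are equivalent, iff $T_2$ type checks against $S'$.

Some graph in $L(S)$ satisfies $q$: take a $b$-edge and an $\ell$-edge entering the same node. So if $p\subseteq_S q$, the schema $S^\circ$ elicited for $T_2$ in the proof of Theorem~\ref{thm:main} is $S'$. Otherwise, some output of $T_2$ lies outside $L(S')$, and the elicited schema is not equivalent to $S'$.
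\end{proof}

\end{document}
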